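# Online learning as spurious damping: the uncontrolled spin of an underactuated vehicle with a Poisson-sampled Gaussian process oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** A position controller for an underactuated vehicle may leave the rotation about the thrust axis without feedback. If unknown torques are cancelled by a learned model, this spin is driven by the model error alone. We ask what it does when learning never stops. We assume that the unknown axial term is a $C^2$ function of the spin only, learned by a scalar Gaussian process from samples taken at Poisson times with Gaussian noise. For Matérn kernels of order $5/2,7/2,\dots$ and every bounded term, the spin converges almost surely to a random limit. The same holds, also for the squared exponential kernel, if the term is a drag that grows at least linearly. The cause is an error that is never unlearned: at the limit, the model has the right value and a wrong slope, always of the stabilizing sign. After $n$ samples, the slope is off by asymptotically $\sqrt{\log n}$ posterior standard deviations. The proof shows that the closed loop has the same null events as one whose sensor reports an independent draw from the prior in place of the true dynamics.

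## I. Introduction

Gaussian process (GP) models are widely used to compensate unknown forces and torques on aerial and underwater vehicles. Their stability guarantees rest on a division of labor: the learned oracle makes the model error small, and feedback turns a small model error into a small tracking error [1]–[4]. Beckers, Colombo, Hirche and Pappas [1] develop such a controller for underactuated rigid bodies, and they lower its gains as the oracle improves.

However, their position tracking law contains a channel with no feedback at all. The angular velocity about the thrust axis, which we call the *spin*, simply integrates the model error. The guarantee of [1] is stated on a compact set of states and for finitely many oracle updates, so it does not tell whether the spin stays bounded. A yaw damper could be added. Yet the channel isolates a basic question: can learning by itself keep an integrator from drifting? One expects not. With noisy data the error after $n$ samples should be of order $n^{-1/2}$, which is not summable. Indeed, if the torque is constant and the oracle estimates just this constant, the spin is almost surely unbounded.

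The purpose of this article is to show that a nonparametric oracle behaves in the opposite way. We take an axial term that depends on the spin only, Poisson sampling and Gaussian noise. Either the term is bounded and the kernel is a half-integer Matérn kernel of order at least $5/2$, or the term is an at least linear drag and the kernel may also be squared exponential. Then the following holds almost surely.

1. The spin converges, and the limiting model error acts as a strictly positive damping about the limit (Theorem 1).
2. The oracle becomes certain of the wrong slope that produces this damping. The squared slope error divided by its posterior variance is asymptotic to $\log n$ (Theorem 2).

Moreover, the limit has a density. This remains so under any additional control with a bounded, square-integrable envelope. Such a control therefore reaches a prescribed limit with probability zero.

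Wrong limits are well known in adaptive estimation for static plants. Keskin and Zeevi [5] obtain them with positive probability under certainty equivalence. Kaji, Kandori and Yamamoto [6] obtain them with probability one for smooth decision rules in simple linear regression, at almost every regular parameter; there the posterior variance of the slope stays positive. Closest to Theorem 2 is an example of Lai and Robbins [7], see also [8]. They construct regressors from past noise values so that a least-squares slope is inconsistent although the information about it grows like $\log n$. Lattimore [9] also uses purpose-built designs, to bound confidence widths from below. In our setting nobody chooses the design. We prove that a nonparametric closed loop on an unbounded state space falls into the Lai–Robbins regime by itself, for every admissible plant and initial state, and that this stops the drift. Self-attracting diffusions can converge in a similar way [10], but their attraction is part of the model.

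Our method starts from Bayesian embedding [11], [12], which yields conclusions for almost every parameter under a prior. That is not enough here, because the case in which the sensor and the vehicle see the same function has prior probability zero. The main work is to prove that this case is nevertheless equivalent in law to the Bayesian mixture.

Section II gives the problem setting, Section III the results and proofs, and Section IV two examples.

## II. Problem Setting

As in [1], consider a rigid body with position $\mathbf p$, attitude $R$, angular velocity $\boldsymbol\omega$ and full state $\mathbf s$. It is actuated by a torque $\boldsymbol\tau$ and a thrust $u$ along a body-fixed unit vector $\mathbf e$:
$$
m\ddot{\mathbf p}=R\mathbf e u+\mathbf f_p(\mathbf p,\dot{\mathbf p}),\qquad \dot R=R\check{\boldsymbol\omega},\qquad J\dot{\boldsymbol\omega}=J\boldsymbol\omega\times\boldsymbol\omega+\boldsymbol\tau+\mathbf f_\omega(\mathbf s).\tag{1}
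$$
Here $\check{\boldsymbol\omega}$ is the cross-product matrix, and $\mathbf f_p,\mathbf f_\omega$ are unknown. The torque law of [1, Theorem 1] is the case $a\equiv0$ of
$$
\boldsymbol\tau=J(\mathbf e\times\mathbf q)-J\boldsymbol\omega\times\boldsymbol\omega-\hat{\mathbf f}_\omega(\mathbf s)+a(t)J\mathbf e ,\tag{2}
$$
where $\hat{\mathbf f}_\omega$ is the oracle's prediction. The vector $\mathbf q$ contains the reference and all feedback terms. Since $\mathbf e^\top(\mathbf e\times\mathbf q)=0$, the spin $r=\mathbf e^\top\boldsymbol\omega$ obeys
$$\dot r=\mathbf e^\top J^{-1}(\mathbf f_\omega-\hat{\mathbf f}_\omega)+a .$$

We suppose that $\mathbf e^\top J^{-1}\mathbf f_\omega(\mathbf s)=f(r)$, as for a rotor imbalance or a spin drag about a principal axis. This component has its own scalar oracle $\hat f_n(r)$, updated at times $0=t_0<t_1<\dots$. Then
$$
\dot r=\rho_n(r)+a(t),\qquad \rho_n:=f-\hat f_n,\qquad t_n\le t<t_{n+1}.\tag{3}
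$$
Equation (3) holds for every reference and all gains, as long as the closed loop exists. We study it on $[0,\infty)$ from an arbitrary fixed $r(0)$, and we write $r_n=r(t_n)$.

### A. Gaussian process as oracle

**Assumption 1.** The times $t_1,t_2,\dots$ form a Poisson process, whose rate is scaled to one. The labels are $y_n=f(r_n)+\xi_n$, where the $\xi_n$ are i.i.d. $\mathcal N(0,\sigma^2)$, independent of the times, and $\sigma>0$. The prediction $\hat f_n$ is the GP posterior mean given $(r_i,y_i)_{1\le i\le n}$, for zero prior mean, a fixed kernel $k$ and noise variance $\sigma^2$.

**Assumption 2.** We have $f\in C^2(\mathbb R)$, and one of the following holds.

- (A) The kernel is Matérn of order $\nu\in\{5/2,7/2,\dots\}$, and $f$ is bounded.
- (B) The kernel is as in (A) or squared exponential, and $\limsup_{|x|\to\infty}f(x)/x<0$.

**Assumption 3.** On $[t_n,t_{n+1})$, the input $a(t)$ is a measurable function of $t$ and $(t_i,y_i)_{i\le n}$, which may depend on $f$. It satisfies $|a(t)|\le\epsilon(t)$ for a deterministic $\epsilon\in L^2(0,\infty)$ with $\bar\epsilon:=\sup\epsilon<\infty$.

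The main case is $a\equiv0$. Under these assumptions (3) has a unique global solution. The function $f$ need not belong to the reproducing kernel Hilbert space $(\mathcal H,\langle\cdot,\cdot\rangle)$ of $k$. Constants $C,c>0$ depend only on $f,k,\sigma,\epsilon,r(0)$ and may change from line to line.

We recall some standard facts on GP regression [13]. The posterior covariance $k_n$ is the reproducing kernel of $\mathcal H$ for the inner product
$$[g,h]_n=\langle g,h\rangle+\sigma^{-2}\sum_{i=1}^ng(r_i)h(r_i),$$
and $[\hat f_n,h]_n=\sigma^{-2}\sum_{i=1}^ny_ih(r_i)$. The posterior variance of a bounded linear functional $\Psi$ is
$$
\max\{(\Psi g)^2:\ [g,g]_n\le1\}.\tag{4}
$$
For our kernels, $|g(x)|+|g'(x)|+|g''(x)|\le C\|g\|$ for all $g\in\mathcal H$ and $x\in\mathbb R$. Put
$$\eta_n=\rho_{n-1}(r_n),\qquad s_n^2=k_{n-1}(r_n,r_n),\qquad \ell_n=\frac{k_{n-1}(\cdot,r_n)}{\sigma^2+s_n^2}.$$
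The updates are
$$
\rho_n=\rho_{n-1}-(\eta_n+\xi_n)\ell_n,\qquad k_n=k_{n-1}-(\sigma^2+s_n^2)\,\ell_n\otimes\ell_n.\tag{5}
$$
Variances are nonnegative, so $\sigma^2\sum_n(\Psi\ell_n)^2\le\|\Psi\|^2$. Apply this to $g(x),g'(x),g''(x)$ and integrate over a bounded interval $I$. Along every trajectory,
$$
\sum_n(\Psi\ell_n)^2\le C\|\Psi\|^2,\qquad \sum_n\|\ell_n\|_{H^2(I)}^2\le C|I|.\tag{6}
$$
In particular, $\sum_n\sup_I\ell_n^2\le C|I|$ when $|I|\ge1$.

### B. Comparison system

Let $P$ be the law of $(t_n,y_n)_{n\ge1}$. To define a second law $Q$, draw $\psi\sim\mathcal{GP}(0,k)$ independently of the times and the noise. Let the sensor report $\psi(r_n)$ plus noise in place of $f(r_n)$ plus noise. The vehicle still obeys (3) with the true $f$.

Under both laws we set $\xi_n:=y_n-f(r_n)$, so that (5) holds. Let $\mathcal F_n$ be generated by $(t_i,y_i)_{i\le n}$, and let $\mathcal G_n$ be generated by $\mathcal F_{n-1}$ and $t_n$. Then $r_n,\eta_n,\ell_n$ are $\mathcal G_n$-measurable.

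Under $Q$ the oracle is an exact Bayesian. Given $\mathcal F_n$ or $\mathcal G_{n+1}$, the function
$$\phi:=f-\psi$$
has law $\mathcal{GP}(\rho_n,k_n)$. Given $\mathcal G_n$, the innovation $\eta_n+\xi_n$ therefore has law $\mathcal N(0,\sigma^2+s_n^2)$ under $Q$, whereas it has law $\mathcal N(\eta_n,\sigma^2)$ under $P$.

We also use *shifted laws*. These arise from $P$ or $Q$ by adding a $\mathcal G_n$-measurable $\theta_n$ to the conditional mean of $y_n$, where $\sum_n\theta_n^2\le\Theta^2$ for a constant $\Theta$. In all cases
$$
\eta_n+\xi_n=\iota\eta_n+\theta_n+\zeta_n ,\tag{7}
$$
with $\iota=1$ for $P$ and $\iota=0$ for $Q$. Given $\mathcal G_n$, the variable $\zeta_n$ is centered Gaussian with variance in $[\sigma^2,\sigma^2+k(0,0)]$. The sampling clock is unchanged, so every nonnegative predictable process $F$ satisfies
$$
E\sum_{n\ge1}F(t_n)=E\int_0^\infty F(t)\,dt.\tag{8}
$$

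## III. Learning without feedback

### A. An energy estimate

Between samples, the spin climbs a primitive of $\rho_n$. By (6), learning can change this primitive only by a limited amount. This bounds the prediction errors.

**Lemma 1.** Let Assumptions 1–3 hold. Fix $j\ge0$ and work under a shifted law, conditionally on $\mathcal F_j$. Let $w:\mathbb R\to[0,1]$ be integrable, with $f$ bounded on $\{w>0\}$. Let $T$ be $\infty$ or the first time after $t_j$ at which $r$ hits a given closed set. Write $\sum'$ for sums over $n>j$ with $t_n\le T$, and put
$$c_n=\sup_{x,x'}\Big|\int_x^{x'}w\ell_n\Big|,\qquad V=\sup_x\int_{r_j}^xw\rho_j,\qquad S={\sum}'w(r_n)\eta_n^2 .$$
Suppose that $w(r_n)>0$ for these $n$, and that $\sum'c_n^2/w(r_n)\le K$ for a constant $K$. Then
$$
ES\le C\big(1+V+\|w\|_{L^1}+K+\sqrt K\,\Theta\big).\tag{9}
$$

*Proof.* By monotone convergence we may replace $T$ by $T\wedge t_i$ for a fixed $i$. Induction in (5) and (7) then gives $ES<\infty$.

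Let $U_n(x)=\int_{r_j}^xw\rho_n$, and follow the process that equals $U_n(r(t))$ on $[t_n,t_{n+1})$. It starts from zero at $t_j$. Between samples its derivative is
$$w(r)\rho_n(r)\big(\rho_n(r)+a\big)\ge\tfrac12w(r)\rho_n(r)^2-\tfrac12\epsilon^2 .$$
Its jump at $t_n$ is $-(\eta_n+\xi_n)\int_{r_j}^{r_n}w\ell_n$. Given $\mathcal G_n$, this has mean at least $-c_n(|\eta_n|+|\theta_n|)$. By (5) and (7), its value at $T$ is at most
$$V+{\sum}'c_n(|\eta_n|+|\theta_n|)+\int w\,\Big|{\sum}'\zeta_n\ell_n\Big| .$$
By (6), the last term has mean at most $C\|w\|_{L^1}$. Take expectations and use (8), the Cauchy–Schwarz inequality and $w\le1$:
$$\tfrac12ES\le C+V+C\|w\|_{L^1}+2\sqrt K\big(\sqrt{ES}+\Theta\big).$$
This implies (9). ∎

The bound (9) is linear in $\Theta$. A noise fluctuation of size $\Theta$ thus causes prediction errors of $\ell^2$-norm only $O(\sqrt\Theta)$, which is too little to undo it. This is the reason for boundedness.

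### B. Boundedness

To localize Lemma 1 we need a screening property, in the spirit of [14], that is uniform over all data sets. Its proof is the hole-filling argument of elliptic regularity theory [15].

**Lemma 2.** Let $k$ be as in (A). There is $\gamma>0$ such that, for all data and all $x$, the function $g=k_n(\cdot,x)$ satisfies
$$|g(z)|\le C\exp(-2\gamma|z-x|)\sup_{[x-1,x+1]}|g|\qquad\text{for all }z\in\mathbb R .$$

*Proof.* By translation and reflection, it suffices to take $x=0$ and $z\ge1$. With $q=\nu+1/2$, we have $\mathcal H=H^q(\mathbb R)$ and $\langle g,h\rangle=\sum_{i=0}^q\alpha_i\int g^{(i)}h^{(i)}$, where all $\alpha_i>0$. Put
$$H(t)=\sum_{i=0}^q\alpha_i\int_t^\infty|g^{(i)}|^2.$$

Let $0\le s<t$ with $\delta=t-s\le1$. Take a smooth $\chi\ge0$ that vanishes on $(-\infty,s]$, equals one on $[t,\infty)$, and has $|\chi^{(i)}|\le C\delta^{-i}$. The reproducing property gives $[g,\chi g]_n=(\chi g)(0)=0$. The data term is nonnegative, so $\langle g,\chi g\rangle\le0$.

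In $L^2(s,t)$ we have the interpolation inequality $\|g^{(i)}\|\le C(\delta^{q-i}\|g^{(q)}\|+\delta^{-i}\|g\|)$. Using it on the part of $\langle g,\chi g\rangle$ over $(s,t)$ gives
$$
H(t)\le C\big(H(s)-H(t)\big)+C\delta^{-2q}\int_s^tg^2 .\tag{10}
$$
Hence $H(t)\le\vartheta H(s)+\delta^{-2q}\int_s^tg^2$ with a constant $\vartheta<1$. Choose $p\in(0,1)$ with $p^{2q}>\vartheta$, and iterate over $(s,t)=(p^{i+1},p^i)$. Since $H(0)<\infty$, this gives $H(1)\le C\int_0^1g^2$.

For $\delta=1$, the last term of (10) is at most $C(H(s)-H(t))$. Thus $H(s+1)\le\vartheta'H(s)$ with a constant $\vartheta'<1$. Finally, $g(z)^2\le CH(z)$. ∎

**Lemma 3.** Let Assumptions 1–3 hold. Almost surely under both $P$ and $Q$, we have $\sup_t|r(t)|<\infty$ and $\sum_n\eta_n^2<\infty$.

*Proof.* *Step 1: bounded windows.* Let $L>1+|r(0)|$. Apply Lemma 1 with $j=0$, no shift, $w=\mathbf 1_{[-L,L]}$, and $T$ the hitting time of $\{\pm L\}$. Split $[-L,L]$ into $\lceil\sqrt L\rceil$ equal blocks with endpoints $x_i$. Then
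$$c_n\le2\max_i\Big|\int_{-L}^{x_i}\ell_n\Big|+2\max_i\int_{x_{i-1}}^{x_i}|\ell_n| .$$
For each $i$, the squares of either integral sum over $n$ to at most $CL$. This follows from (6); for the first integral we use that $k(\cdot,0)$ is integrable. So we may take $K=CL^{3/2}$. In both cases (A) and (B) we have $V\le CL$, and hence
$$
E\sum_{t_n\le T}\eta_n^2\le CL^{3/2}.\tag{11}
$$
The second claim therefore follows from the first.

*Step 2: case (B).* By (5)–(7), (11) and Doob's inequality,
$$E\sup_{t_n\le T}\hat f_n(\pm L)^2\le CL^{3/2}.$$
For large $L$, reaching $\pm L$ requires $|\hat f_n(\pm L)|\ge cL-\bar\epsilon$ for one of these $n$. This has probability at most $CL^{-1/2}$, so $r$ is almost surely bounded.

*Step 3: a local estimate in case (A).* Fix $j$ and condition on $\mathcal F_j$. Take $T=\infty$ and $w(z)=\exp(-\gamma|z-b|)$ for some $b\in\mathbb R$. Let $\mu_n$ be the supremum of $|\ell_n|$ on $[r_n-1,r_n+1]$. Grouping the samples by unit intervals and using (6) gives $\sum_n\mu_n^2w(r_n)\le C$. Lemma 2 gives
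$$c_n+\sup_{[b,b+1]}|\ell_n|\le C\mu_nw(r_n).$$
Hence we may take $K=C$, and
$$\sum_{n>j}|\eta_n|\sup_{[b,b+1]}|\ell_n|\le C\sqrt S .$$

The function $\hat f_j$ is bounded and vanishes at infinity. So there is an $\mathcal F_j$-measurable $b_0$ such that $|\rho_j|\le C$ on $[b_0,\infty)$ and $V\le C$ for all $b\ge b_0$. For $n\ge j$ put
$$D_n:=\rho_n+\sum_{j<i\le n}\theta_i\ell_i=\rho_j-\sum_{j<i\le n}(\iota\eta_i+\zeta_i)\ell_i .$$
Lemma 1 and Doob's inequality in $H^2(b,b+1)$ show that, under any shifted law,
$$
E\sup_{n\ge j}\sup_{[b,b+1]}D_n^2\le C(1+\Theta)\qquad\text{for all }b\ge b_0.\tag{12}
$$
The constant depends neither on $j$ nor on the past.

*Step 4: a barrier in case (A).* Fix $b\ge b_0$ with $b>1+\max_{t\le t_j}r(t)$. A single sample in $[b-1,b]$ forces $k(b,b)-k_n(b,b)\ge c$, because $k$ is positive and further samples only lower the variance. On the other hand, $k(b,b)-k_j(b,b)\to0$ as $b\to\infty$. After enlarging $b$, (5) therefore gives
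$$
\sum_{j<i\le n}\ell_i(b)^2\ge c\qquad\text{whenever }r_i\in[b-1,b]\text{ for some }i\le n.\tag{13}
$$

Let $n_*$ be the first index with $r_{n_*}>b$, and set $t_{n_*}=\infty$ if there is none. For $\lambda\ge1$ and $\Lambda\ge0$, use the shift
$$\theta_n=\lambda\ell_n(b)+\Lambda\mathbf 1_{\{n=n_*\}},\qquad n>j .$$
By (6) we may take $\Theta=C\lambda+\Lambda$. We have
$$
\rho_n(z)=D_n(z)-\lambda\sum_{j<i\le n}\ell_i(b)\ell_i(z)-\Lambda\ell_{n_*}(z)\mathbf 1_{\{n\ge n_*\}},\tag{14}
$$
and the sum is at most $C$ in absolute value. For an integer $L\ge1$, consider three events.

- $E_1$: $|D_n(z)|\le C_1\sqrt\lambda\,(1+z-b)$ for all $z\ge b$ and $j\le n<n_*$.
- $E_2$: before $t_{n_*}$, the spin spends time at most $8$ in $(b,\infty)$.
- $E_3$: $|D_n|\le C_1\sqrt{L(\lambda+\Lambda)}$ on $[b,b+L]$ for all $n\ge j$.

For a suitable constant $C_1$, each fails with probability at most $1/8$ under the shifted law. For $E_3$, sum (12) over unit intervals. The probability of $E_1$ does not depend on $\Lambda$, so use (12) with $\Lambda=0$, Chebyshev's inequality and a union bound. For $E_2$, the mean of the time in question is at most one by (8).

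Choose $\lambda$ with $C_1\sqrt\lambda-c\lambda<-\bar\epsilon$, where $c$ is from (13). On $E_1$, (14) gives $|\dot r|\le C_2\lambda(1+r-b)$ whenever $r>b$ and $t<t_{n_*}$. Choose $L=\lceil\exp(8C_2\lambda)\rceil$. On $E_1\cap E_2$ we then have $r\le b+L$ up to time $t_{n_*}$.

Suppose that all three events occur. If $n_*=\infty$, the spin is bounded above. Otherwise it crosses $b$ upward during $[t_{n_*-1},t_{n_*}]$, which requires $\rho_{n_*-1}(b)\ge-\bar\epsilon$. By (13), (14) and the choice of $\lambda$, no earlier sample lies in $[b-1,b]$. So all earlier samples lie below $r_{n_*}-1$. Testing (4) with a fixed bump function centered at $r_{n_*}$ gives $s_{n_*}^2\ge c$, and hence $\ell_{n_*}(r_{n_*})\ge c$. For all $n\ge n_*$, it follows that
$$\rho_n(r_{n_*})\le C_1\sqrt{L(\lambda+\Lambda)}+C\lambda-c\Lambda .$$
Choose $\Lambda$ so that this is less than $-\bar\epsilon$. Then the spin never exceeds $r_{n_*}$ after time $t_{n_*}$.

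Thus $\{\sup_tr<\infty\}$ has probability at least $1/2$ under the shifted law. The density of this law with respect to the unshifted one is a Gaussian exponential martingale, with second moment at most $\exp(\Theta^2/\sigma^2)$. By the Cauchy–Schwarz inequality, the unshifted probability given $\mathcal F_j$ is at least $\frac14\exp(-\Theta^2/\sigma^2)$. This bound depends neither on $j$ nor on the past. By Lévy's zero–one law, $\sup_tr<\infty$ almost surely. Reflection gives $\inf_tr>-\infty$. ∎

### C. Convergence of the spin

We use two published results. The first is the Kabanov–Liptser–Shiryaev criterion [16, Ch. VII, §6]. Suppose two laws are equivalent at every finite stage of a filtration. Then one is absolutely continuous with respect to the other if and only if, almost surely under the former, the squared Hellinger distances between their one-step conditional laws are summable.

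The second consists of Bulinskaya's lemma and Rice's formula [17]. A Gaussian process on $\mathbb R$ with $C^1$ paths and constant positive variance almost surely has only simple zeros. Its expected number of zeros in a Lebesgue null set is zero. This applies to $\phi$.

**Theorem 1.** Let Assumptions 1–3 hold. Then $P$ and $Q$ are mutually absolutely continuous, and almost surely the following holds.

1. The spin converges to a finite limit $r_\infty$, and $\sum_n\eta_n^2<\infty$.
2. The model error $\rho_n$ converges in $C^1$ on compact sets to a function $\rho_\infty$ with
$$\rho_\infty(r_\infty)=0,\qquad \kappa:=-\rho_\infty'(r_\infty)\ne0 .$$
3. If $a\equiv0$, then $\kappa>0$.

Moreover, the law of $r_\infty$ has a density.

*Proof.* *Step 1: equivalence.* The sampling gaps have the same conditional law under $P$ and $Q$. For the labels, the squared Hellinger distance between $\mathcal N(\eta_n,\sigma^2)$ and $\mathcal N(0,\sigma^2+s_n^2)$ is at most $C(\eta_n^2+s_n^4)$. Since $s_n^2\le C\ell_n(r_n)$, (6) gives
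$$
\sum_ns_n^4\,\mathbf 1_{\{|r_n|\le L\}}\le CL\qquad(L\ge1).\tag{15}
$$
By Lemma 3, the squared distances are summable under both laws. The criterion gives $P\sim Q$. We may now prove each almost sure statement under whichever law is more convenient.

*Step 2: convergence.* On a bounded interval $I$, the series $\sum_n\zeta_n\ell_n$ is an $L^2$-bounded martingale in $H^2(I)$ by (6). Under $Q$, (5) and (7) thus show that $\rho_n$ converges in $H^2(I)$. In particular, it converges in $C^1(I)$, and the $\rho_n'$ are uniformly $\frac12$-Hölder on $I$.

Under $Q$ and given $\mathcal G_n$, the variable $\phi(r_n)-\eta_n$ has law $\mathcal N(0,s_n^2)$. Its fourth moment is $3s_n^4$. By (15) and Lemma 3, $\phi(r_n)\to0$ almost surely.

Suppose that $\liminf r<\limsup r$. Strictly between these values there is a nondegenerate compact interval with rational endpoints that contains no zero of $\phi$. The spin crosses it infinitely often at bounded speed, so it spends infinite time there. A counting process and its compensator diverge together almost surely. Hence infinitely many $r_n$ lie in this interval, contradicting $\phi(r_n)\to0$.

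So $r(t)\to r_\infty$, with $\phi(r_\infty)=0$ and $\rho_\infty(r_\infty)=\lim\eta_n=0$. Since $r_\infty$ is a zero of $\phi$, its law has a density under $Q$, and hence under $P$.

*Step 3: the noise keeps exciting the spin.* Work under $P$. From here on, constants in $O(\cdot)$ may be random. Put $h_i=k(r_i,0)$, so that $h_i\to h_\infty>0$. Let
$$A_n=\sum_{i=1}^nh_i,\qquad X_n=\sum_{i=1}^nh_i\xi_i,\qquad Y_n=\rho_n(r_{n+1})-\frac1{A_n}\sum_{i=1}^nh_i\rho_n(r_i).$$
The equation for $\hat f_n$, tested with $k(\cdot,0)$, reads $\sum_{i\le n}h_i(\rho_n(r_i)+\xi_i)=\sigma^2\hat f_n(0)$. The right side is bounded, so
$$
Y_n=X_n/A_n+\eta_{n+1}+O(1/n).\tag{16}
$$
The weights $h_i$ are bounded and predictable. The law of the iterated logarithm therefore gives $X_n^2=O(n\log\log n)$. Now sum the identity
$$\frac{X_n^2}n-\frac{X_{n-1}^2}{n-1}=-\frac{X_{n-1}^2}{n(n-1)}+\frac{2X_{n-1}h_n\xi_n}n+\frac{h_n^2\xi_n^2}n$$
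over $2\le n\le N$, and let $B_N=\sum_{n=2}^NX_{n-1}^2/(n(n-1))$. The middle terms on the right form a martingale with predictable variation $O(B_N)$, so their sum is $o(B_N)+O(1)$. The last terms sum to $(h_\infty^2\sigma^2+o(1))\log N$. Hence $B_N\sim h_\infty^2\sigma^2\log N$. With $A_n\sim h_\infty n$, (16) and Lemma 3, we obtain
$$
\sum_{n\le N}Y_n^2\sim\sigma^2\log N.\tag{17}
$$
Let $d_i=r_i-r_\infty$. The $\rho_n$ are uniformly Lipschitz on the range of $r$, so $Y_n=O(|d_{n+1}|+n^{-1}\sum_{i\le n}|d_i|)$. Hardy's inequality and (17) yield $\sum_id_i^2=\infty$.

*Step 4: the slope is nonzero.* Let
$$v_n(x)=\max\{g'(x)^2:\ [g,g]_n\le1\}$$
be the posterior variance of the slope at $x$. These functions are equicontinuous and decrease to a continuous limit $v_\infty$.

The maximizers at $x=r_\infty$ have a weak limit point $g\in\mathcal H$. It satisfies $g'(r_\infty)^2=v_\infty(r_\infty)$ and $\sum_ig(r_i)^2\le\sigma^2$. The latter gives $g(r_\infty)=0$, so $g(r_i)=(g'(r_\infty)+o(1))d_i$. Since $\sum_id_i^2=\infty$, we conclude that $v_\infty(r_\infty)=0$.

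Under $Q$, martingale convergence gives
$$E\big[(\phi'(x)-\rho_\infty'(x))^2\mid\mathcal F_\infty\big]=v_\infty(x)$$
for all rational $x$. Approximate $r_\infty$ by $\mathcal F_\infty$-measurable rationals and apply Fatou's lemma. This shows that $\phi'(r_\infty)=\rho_\infty'(r_\infty)=-\kappa$. The zeros of $\phi$ are simple, so $\kappa\neq0$.

*Step 5: the sign.* Let $a\equiv0$ and work under $Q$. Fix $n$, and put $Z_i=\operatorname{sgn}(r_i-r_n)$ for $i\ge n$, so that $Z_n=0$. On $[t_i,t_{i+1}]$, equation (3) is scalar and autonomous. Its solution can reach, pass or leave the point $r_n$ only in the direction of $\rho_i(r_n)$. So $Z_{i+1}-Z_i$ is zero or has the sign of $\rho_i(r_n)$.

The conditional mean $E[\operatorname{sgn}\phi(r_n)\mid\mathcal G_{i+1}]$ also has the sign of $\rho_i(r_n)$, and $Z_{i+1}-Z_i$ is $\mathcal G_{i+1}$-measurable. Summing the increments gives
$$E\big[Z_i\operatorname{sgn}\phi(r_n)\mid\mathcal F_n\big]\ge0 .$$
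Almost surely $\phi(r_n)\ne0$, since it is conditionally a nondegenerate Gaussian. Hence $r_n\ne r_\infty$. Letting $i\to\infty$, we get
$$E\big[\operatorname{sgn}\big((r_\infty-r_n)\phi(r_n)\big)\mid\mathcal F_n\big]\ge0 .$$
By Step 4, $\phi(r_n)=(\kappa+o(1))(r_\infty-r_n)$, so the integrand tends to $\operatorname{sgn}\kappa$. Thus $E[\mathbf 1_F\operatorname{sgn}\kappa]\ge0$ for all $F\in\bigcup_n\mathcal F_n$, and then for all $F\in\mathcal F_\infty$. Taking $F=\{\kappa<0\}$ completes the proof. ∎

**Remark 1.** In the comparison system with $a\equiv0$, the spin settles where the graph of $\psi$ crosses that of $f$ from below. The oracle learns the slope of $\psi$ there. Theorem 1 says that no test based on the sampling times and labels can distinguish the real flight from this scenario with certainty, even in infinite time. There is no conflict with Bayesian consistency: the inputs $r_n$ depend on $f$ itself and not only on the labels, and GP regression ignores this dependence.

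**Remark 2.** The theorem asserts convergence, not regulation. The limit is random, and the constants in Step 4 of Lemma 3 are too large to give a useful bound on the transient.

### D. Confidence of the oracle

Let $\bar r_n=n^{-1}\sum_{i=1}^nr_i$, and write $v_n=v_n(r_\infty)$ for the posterior variance of the slope at the limit.

**Theorem 2.** Let Assumptions 1–3 hold. Almost surely,
$$\Sigma_n:=\sum_{i=1}^n(r_i-\bar r_n)^2\sim\frac{\sigma^2}{\kappa^2}\log n,\qquad \frac{\big(\hat f_n'(r_\infty)-f'(r_\infty)\big)^2}{v_n}\sim\log n .$$
Moreover, let $I$ be a neighborhood of $r_\infty$. If $|f(x)-\hat f_n(x)|\le\beta_n\sqrt{k_n(x,x)}$ on $I$ for all large $n$, then $\liminf_n\beta_n/\sqrt{\log n}\ge1$.

*Proof.* *Step 1: spread of the data.* Put
$$\tilde r_n=\frac1{A_n}\sum_{i=1}^nh_ir_i,\qquad x_n=r_{n+1}-\tilde r_n,\qquad W_n=\sum_{i=1}^nh_i(r_i-\tilde r_n)^2 .$$
Then $W_n/n\to0$, and
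$$W_{n+1}-W_n=h_{n+1}\frac{A_n}{A_{n+1}}x_n^2=(h_\infty+o(1))x_n^2.$$
Expand $\rho_n$ about $\tilde r_n$. The linear term has weighted mean zero. The Hölder bound on $\rho_n'$ and Jensen's inequality give
$$
Y_n=(-\kappa+o(1))\,x_n+O\big((W_n/n)^{3/4}\big).\tag{18}
$$
Square and sum, using (17) and $(W_n/n)^{3/2}=o(W_n/n)$:
$$W_N\le O(\log N)+\tfrac14\sum_{n<N}W_n/n .$$
The discrete Gronwall inequality gives $W_N=O(N^{1/4})$. The remainder in (18) is therefore square summable, and (17) yields
$$\sum_{n\le N}x_n^2\sim\sigma^2\kappa^{-2}\log N,\qquad W_N\sim h_\infty\sigma^2\kappa^{-2}\log N.$$
The quantities $W_n$ and $\Sigma_n$ are the minima over $x$ of $\sum_{i\le n} h_i(r_i-x)^2$ and $\sum_{i\le n}(r_i-x)^2$. Since $h_i\to h_\infty$ and $W_n\to\infty$, we have $\Sigma_n\sim W_n/h_\infty$. This proves the first claim.

By (16) and (18), $(x_n)\in\ell^4$. Also $\tilde r_{n+1}-\tilde r_n=O(|x_n|/n)$. The Cauchy–Schwarz inequality on dyadic blocks gives $\tilde r_n-r_\infty=O(\sqrt{\log n/n})$. Hence
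$$
\sum_id_i^4<\infty,\qquad \sum_{i\le n}d_i^2=O(\log^2n).\tag{19}
$$

*Step 2: variance of the slope.* For $g\in\mathcal H$,
$$g(r_i)=g(r_\infty)+g'(r_\infty)d_i+O(\|g\|d_i^2).$$
Let $\delta>0$. By (19), after discarding finitely many indices, the remainders have $\ell^2$-norm at most $\delta\|g\|$. So $[g,g]_n\le1$ implies
$$|g'(r_\infty)|\sqrt{\Sigma_n-O(1)}\le\sigma+\delta .$$
Conversely, the value and the derivative at $r_\infty$ are linearly independent functionals on $\mathcal H$. So there is a bounded sequence $g_n\in\mathcal H$ with $g_n'(r_\infty)=1$ and $g_n(r_\infty)=r_\infty-\bar r_n$. The same expansion gives $[g_n,g_n]_n\sim\Sigma_n/\sigma^2$. Therefore
$$v_n\sim\sigma^2/\Sigma_n\sim\kappa^2/\log n .$$
The slope error $\hat f_n'(r_\infty)-f'(r_\infty)$ tends to $\kappa$, which proves the second claim.

*Step 3: confidence bands.* If $[g,g]_n\le1$, then (19) gives
$$|g(r_\infty)|\le\frac1n\sum_{i\le n}\big(|g(r_i)|+C|d_i|\big)=O(n^{-1/2}\log n).$$
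Let $\delta_n=n^{-1/4}$. By (4) and Taylor's formula, the posterior standard deviations at $r_\infty$ and $r_\infty+\delta_n$ add up to at most
$$\delta_n\sqrt{v_n}+O(n^{-1/2}\log n)\sim|\kappa|\delta_n/\sqrt{\log n}.$$
The values of $\rho_n$ at these two points differ by $(|\kappa|+o(1))\delta_n$. The last claim follows. ∎

**Remark 3.** By (16) and (18), the next input is asymptotically the mean of the past inputs minus $\kappa^{-1}$ times the mean of the past noise. This is the design of [7], with a coefficient selected by the closed loop. The choice $f=0$ is admissible in case (A). So the lower bound on $\beta_n$ applies even when the true function is the prior mean.

## IV. Examples

**Example 1 (a smaller model, or less learning).** Let $f\equiv f_0>0$ and $a\equiv0$. With a Matérn kernel as in (A), the spin converges by Theorem 1.

Now use the correctly specified constant model $k\equiv1$. Then
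$$\rho_n=\frac{\sigma^2f_0-\sum_{i\le n}\xi_i}{\sigma^2+n}.$$
Let $N(t)$ count the samples up to time $t$. Given the sampling times, $r(t)$ is Gaussian. The contribution of $\xi_1$ alone to its variance is
$$\sigma^2\Big(\int_{t_1}^t\frac{ds}{\sigma^2+N(s)}\Big)^2\longrightarrow\infty .$$
Hence $P(\sup_t|r|\le L)=0$ for every $L$, and the spin is almost surely unbounded.

Alternatively, keep the Matérn kernel but stop learning after a fixed number $N$ of samples, as in [1, Assumption 2]. We have $\sup|\hat f_N|\le C(\sum_{i\le N}y_i^2)^{1/2}$. With positive probability this is at most $f_0/2$, and then the spin grows linearly. Thus neither the rich model nor the continued learning can simply be dropped from Theorem 1.

**Example 2 (a fading damper).** Let $r(0)=0$, let the target be $r=0$, and let the available authority be $\epsilon(t)=\epsilon_0(1+t)^{-p}$. Suppose Assumptions 1 and 2 hold.

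If $p>1/2$, Theorem 1 gives $P(r(t)\to0)=0$ for every $\epsilon_0$ and every causal controller within this authority. This includes $1/2<p\le1$, where the total available impulse is infinite. The same conclusion holds for geometrically decaying authority, the analogue of the gain schedule in the example of [1].

If $p<1/2$, apply $a=-\rho_n(0)$, clipped to $[-\epsilon,\epsilon]$. Until clipping occurs, this is the equivalent control of the relay $-\epsilon(t)\operatorname{sgn}r$. The spin then stays at zero, and
$$\rho_n(0)=\frac{\sigma^2f(0)-k(0,0)\sum_{i\le n}\xi_i}{\sigma^2+nk(0,0)} .$$
Evaluate the right side at $n=N(t)$ and multiply it by $(1+t)^p$. By the law of the iterated logarithm, the result is almost surely bounded in $t$. So $r\equiv0$ with probability tending to one as $\epsilon_0\to\infty$. The exponent $1/2$ implied by Assumption 3 is therefore sharp.

## Conclusion

Under Assumptions 1 and 2, a GP oracle that never stops learning makes the uncontrolled spin converge almost surely. It does so by learning a wrong slope of the stabilizing sign, with a posterior variance that tends to zero. The proofs use a scalar channel, Gaussian noise and Poisson sampling. They do not cover periodic sampling or torques that depend on the full state. They also leave open the squared exponential kernel with bounded $f$, for which only the boundedness in Lemma 3 is missing.
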